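# The source coding game with memory: a fixed Markov system whose lookahead gap is $L^{-1+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palaiyanur, Chang and Sahai found the rate-distortion function of Berger's source coding game when the switcher sees the realizations of several IID sources in advance. Their switcher needs only the current letters, and they asked what happens when the sources have memory. For stationary, irreducible, aperiodic finite Markov sources, a blocking argument shows that lookahead $L$ brings the rate within $O(1/L)$ of its full-lookahead value. This paper shows that the exponent $1$ cannot be improved, even for one fixed system. We take two independent sources, one memoryless and the other a window of length three sliding over an IID sequence. For them we construct a single-letter distortion measure on finite alphabets under which the shortfall is $L^{-1+o(1)}$ throughout an interval of distortions. In the proof, codewords check the switch positions against infinitely many guessing games at once.

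## I. Introduction

In Berger's source coding game [1], an adversary called the switcher assembles a sequence by picking, at each time, one of $m$ IID sources. If it must pick before seeing their letters, the rate needed for distortion $D$ is
$$R(D)=\max_{p\in\overline G}R_p(D),$$
where $R_p$ is Shannon's rate-distortion function and $\overline G$ is the convex hull of the source distributions.

Palaiyanur, Chang and Sahai [2], [3] let the switcher cheat by seeing all realizations first. They obtained
$$R(D)=\max_{p\in\mathcal C}R_p(D)$$
for an explicit polytope $\mathcal C\supseteq\overline G$. A switcher that sees only the current letters already forces this rate. The conclusion of [2] raises the problem of independent sources with memory, and points to work of Dobrushin on the switcher that does not cheat.

We ask how much of the sufficiency of one step survives. Let $R_L(D)$ be the rate against a switcher with $L$ steps of lookahead. For sources that forget their past quickly, one might expect $R_L$ to reach $R_\infty$ at a finite $L$, or to approach it exponentially fast. Exponential convergence does hold in linear-quadratic control [5] and in stochastic batch scheduling [6]. Our main result is a fixed pair of independent sources and a fixed, specially built distortion measure for which
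$$R_\infty(D)-R_L(D)=L^{-1+o(1)}$$
on an interval of $D$, although source letters three or more steps apart are independent. Up to the $o(1)$, this is the slowest convergence that irreducible aperiodic Markov sources allow. We know of no earlier lower bound on this rate of convergence for a fixed system.

Several ingredients are borrowed. The $O(1/L)$ bound combines [2] with the argument of Wyner and Ziv [4]. Our use of uniform group-valued letters, which spares the coder from describing the switch positions, follows an idea of Martinian, Wornell and Zamir [7]. Testing a Post correspondence by a squared difference of matrix products is standard in automata theory [8], [9], and automata were embedded in channels in [10]. We also use a Toeplitz layout [11] and an elementary polymer expansion [12].

Sections II and III give the notation and the game. Section IV states the results, Section V explains the ideas informally, Section VI contains the proofs, and Section VII concludes.

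## II. Definitions

Logarithms are natural. The alphabets $\mathcal X$ and $\mathcal Y$ are finite, and $d:\mathcal X\times\mathcal Y\to[0,\infty)$. For a codebook $B\subseteq\mathcal Y^n$, put
$$d_n(\mathbf x,\mathbf y)=\frac1n\sum_{k=1}^n d(x_k,y_k),\qquad d_n(\mathbf x;B)=\min_{\mathbf y\in B}d_n(\mathbf x,\mathbf y).$$
For a distribution $p$ on $\mathcal X^L$, let $R_p(D)$ be the least $I(\mathbf X;\mathbf Y)$ with $\mathbf X\sim p$ and $E\,d_L(\mathbf X,\mathbf Y)\le D$. It is convex and nonincreasing in $D$.

Subwords are always contiguous. A real function $f$ on words over a finite alphabet is *recognizable* if there are a row vector $\alpha$, a column vector $\omega$ and $N\times N$ matrices $A_a$ with
$$f(a_1\cdots a_p)=\alpha A_{a_1}\cdots A_{a_p}\omega .$$
The indicator of a language accepted by a finite automaton is recognizable. Linear combinations and pointwise products of recognizable functions are recognizable, by direct sums and Kronecker products respectively.

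## III. The Source Coding Game

Source $l$ emits $x_{l,k}$ at time $k$. The $m$ sources are independent stationary Markov chains, each irreducible and aperiodic on its own subset of $\mathcal X$. Write $S_k=(x_{1,k},\dots,x_{m,k})$. The switcher chooses positions $s_k$ and outputs $x_k=x_{s_k,k}$.

A strategy has *lookahead $L$* if $s_k$ is a function of private randomness and of $S_1,\dots,S_{\min(k+L-1,n)}$. Thus $L=1$ is the one-step switcher of [2], [3], and $L=\infty$ is their full cheater.

Let $M_L(n,D)$ be the least size of a codebook with $E\,d_n(\mathbf x;B)\le D$ under every strategy of lookahead $L$. Define
$$R_L(D)=\limsup_{n\to\infty}\frac1n\ln M_L(n,D),\qquad \Delta_L(D)=R_\infty(D)-R_L(D).$$
We consider $D>D_*$, where $D_*=E\max_l\min_y d(x_{l,1},y)$. The gap $\Delta_L(D)$ is nonnegative and nonincreasing in $L$.

## IV. Main Result

**Theorem 1.** There are finite alphabets, a distortion measure $d$, and two independent sources with the following properties.

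1. Source 1 is $x_{1,k}=(\zeta_{k-2},\zeta_{k-1},\zeta_k)$, where the $\zeta_k$ are IID and uniform on a finite set. Source 2 is an IID fair sign.
2. $D_*<0.9$, and $R_\infty(D)=1-D$ for $D\in[0.9,0.95]$.
3. Uniformly for $D\in[0.9,0.95]$,
$$\lim_{L\to\infty}\frac{\ln\Delta_L(D)}{\ln L}=-1 .$$

Nothing in this system depends on $L$. The substance of the theorem is the lower bound on $\Delta_L$. The matching upper bound is routine and holds in general.

**Theorem 2.** For any sources as in Section III, any $d$, any $D>D_*$ and any $L\ge1$,
$$\Delta_L(D)\le \frac{I(S_1;S_2)}{L}.$$

For IID sources this recovers the equality $R_1=R_\infty$ of [2]. For Markov sources it says that $O(1/\epsilon)$ steps of lookahead bring the switcher within $\epsilon$ of $R_\infty(D)$. In the system of Theorem 1, $\epsilon^{-1+o(1)}$ steps are also necessary.

## V. An Example

This section is motivation only.

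Toss a fair coin repeatedly, and ring an alarm whenever the last $K$ tosses are all heads. A player displays one bit and may change it only just after an alarm. At each alarm the bit must match a second, fresh coin. A player who sees the whole future never fails. A player who sees far fewer than $2^K$ steps ahead must often commit before the next alarm is in view, and fails on the order of once per $2^K$ steps. Taking $2^K$ proportional to $L$ gives a failure rate of order $1/L$.

Our switcher will play this game for infinitely many $K$ at once, displaying its bits through its switch positions. Its failures must then be turned into savings for the coder, under an additive distortion measure.

To see how, suppose two adjacent source letters share a sign $\theta$, and the two corresponding letters of a random codeword share a fair sign $\hat\theta$. Put $z=\theta\hat\theta$. If $e^{-d}$ equals $1+\lambda az$ at the first letter and $1+\lambda a'z$ at the second, then
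$$E(1+\lambda az)(1+\lambda a'z)=1+\lambda^2aa'.$$
Averaging over the codeword has coupled the two letters. With vectors in place of $z$, the same device computes matrix products, at the price of a factor $\lambda$ per letter.

Because of this price, a failure must be verifiable within $o(\ln L)$ letters. There is no room to look back at $K$ tosses, so the player must also display the current run length in binary.

## VI. Proofs

### A. Rules for the switcher

Source 1 will carry IID fair coins $e_k\in\{0,1\}$. They are independent of all other randomness, and $e_k$ first appears at time $k$. The *trace* of an output is the word $w$ over $\Sigma=\{0,1,\square\}$ with $w_k=e_k$ if $s_k=1$, and $w_k=\square$ (a *blank*) if $s_k=2$.

Put $K_1=1$ and $K_{j+1}=K_j+\lceil K_j/\sqrt j\rceil$. Then
$$K_j<2^j,\qquad K_{j+1}/K_j\to1,\qquad K_j\ge(1+1/\sqrt j)^{j-1}.\tag{1}$$
In particular, $K_j$ outgrows every polynomial in $j$.

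Call time $3i$ *cell $i$*. Write $i=2^a o$ with $o$ odd, and call $a$ the *order* of the cell. The cell is a *marker* if $o\equiv1\pmod 4$, and a *data cell* otherwise.

Fix a *level* $j\ge1$, and let $2^v\le j<2^{v+1}$. Put
$$q=3\cdot8^{v+1}\le24j^3,\qquad \ell=17q .$$
*Round $t$* of level $j$ consists of the times $tq+1,\dots,(t+1)q$. It contains $2^{2v+1}$ data cells of order $v$. Split these, from left to right, into $2^v$ registers of $2^{v+1}$ cells, one for each level in $[2^v,2^{v+1})$.

Read the register of level $j$ with a blank as $1$ and any other letter as $0$. Its first bit is the *guess* $G_t$. The remaining bits, of which there are at least $j$, form a binary *counter* $C_t$. Let $\xi_t,\eta_t$ be the first two letters of the round.

A word of length $\ell$ is *$j$-legal* if it can be placed at consecutive positive times so that the following hold.

- **(R1)** All blanks lie in cells.
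- **(R2)** A marker of order $a\le3v+5$ is blank if and only if $a$ is odd.
- **(R3)** Whenever rounds $t$ and $t+1$ both lie within the word,
$$C_{t+1}=\xi_t\min(C_t+1,K_j),\qquad \begin{cases}G_t=\eta_t&\text{if }C_t=K_j,\\ G_{t+1}=G_t&\text{otherwise.}\end{cases}$$

Let $F$ be the set of words that, for some $j$, have the length $\ell$ of level $j$ and are not $j$-legal. Only placements modulo $16q$ matter, so membership in $F$ is decidable in polynomial time. Let $V_j(w)$ count the positions at which a length-$\ell$ subword of $w$ is not $j$-legal.

**Lemma 1 (Guessing).**

(a) With full lookahead, and using only the coins, the switcher can produce a trace that has no subword in $F$ and has blanks only at multiples of $3$.

(b) Let $j$ be sufficiently large, $K=K_j$, $T=4qK2^K$, and $L\le2^K/4$. Every strategy of lookahead $L$ satisfies $E\,V_j(w)\ge\lfloor n/T\rfloor/8$.

*Proof.* (a) Extend the coins by zeros after time $n$. Leave all times outside cells nonblank, and make a marker blank exactly when its order is odd. Each $\xi_t,\eta_t$ is then a coin, whatever the data cells hold.

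At each level, start from $C_0=0$ and follow the recursion in (R3). Set $G_t=\eta_{t'}$ for the least $t'\ge t$ with $C_{t'}=K_j$, or $G_t=0$ if there is none. Different levels have disjoint registers, so all the rules hold together.

(b) We first show that a word of length $16q$ obeying (R1) and (R2) determines its placement modulo $q$. Suppose two such placements differ by $\delta>0$. The word covers $2^{3v+7}$ consecutive cells, including a blank marker of order $1$. Hence $\delta=3\cdot2^ao$ with $o$ odd.

If $q\nmid\delta$, then $a\le3v+2$. Choose a covered cell $i$ in the earlier placement with
$$i\equiv2^{a+1}\pmod{2^{a+3}}\ \text{ if }o\equiv3\pmod4,\qquad i\equiv2^{a+3}\pmod{2^{a+5}}\ \text{ otherwise}.$$
Then $i$ is a marker of order $a+1$ or $a+3$, while $i+2^ao$ is a marker of order $a$. This contradicts (R2).

Adjacent windows of length $\ell$ overlap in at least $16q$ letters. So if all windows in an interval are $j$-legal, they agree on the division into rounds, and (R3) holds for all consecutive rounds in that interval.

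Now take any interval of $T$ times and relabel them $1,\dots,T$. It suffices to show that it contains an illegal window with probability at least $1/8$.

Put $H=(K+17)q$, so that $H\le2^K/4$ for large $j$. Condition on all randomness except the coins after time $H+L$. This fixes the trace up to time $H$. With probability at least $1-(H+L)2^{-K}\ge1/2$, no $K$ coins spaced $q$ apart within $[1,H+L]$ are all equal to $1$. Assume this event. Assume also that the first window is legal, since otherwise we are done.

The first window fixes the division into rounds. Number the complete rounds from $0$. Round $K$ ends by time $H$, so $G_K$ is fixed. Let $\xi_t,\eta_t$ now denote the coins at the first two times of round $t$, and put
$$\tau=\min\{t\ge K:\ \xi_{t-K}=\dots=\xi_{t-1}=1\}.$$
By the assumed event, round $\tau$ begins after time $H+L$.

The first $K2^K$ rounds beginning after $H+L$ form $2^K$ groups of $K$ consecutive rounds. With probability at least $1-1/e>1/2$, some group has every $\xi_t=1$. In that case round $\tau+1$ ends by time $H+L+(K2^K+3)q\le T$. Given all the $\xi_t$, the coin $\eta_\tau$ is fair, so it differs from $G_K$ with probability $1/2$.

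Suppose all this happens and every window is legal. By (R1), the trace shows the coins $\xi_t,\eta_t$. By (R3), for $K\le t\le\tau$ we have $C_t=K$ exactly when the previous $K$ values of $\xi$ are all $1$, that is, only at $t=\tau$. Hence $G_K=G_\tau=\eta_\tau$, a contradiction. ∎

### B. A distortion measure that checks the rules

Codewords will carry an *annotation*, in which the coder can certify that a word lies in $F$.

**Lemma 2 (Certificates).** There are a finite alphabet $\mathcal A$, containing two brackets and a filler $\circ$, and a recognizable function $f(w,c)$ on words over $\Sigma\times\mathcal A$, with these properties.

(i) $f(w,c)=0$ unless $c$ begins with $[$, ends with $]$, and has no other bracket.

(ii) $f(w,c)\le0$ if $w$ has no subword in $F$.

(iii) Each $u\in F$ has a bracket-free *certificate* $c(u)$, of length at least $|u|$ and polynomial in $|u|$. For $c=[\,\circ^i\,c(u)\circ^{i'}]$ with $i,i'\ge0$, the value $f(w,c)$ is $1$ if $u$ occurs in $w$ starting at the first position of $c(u)$, and is $0$ otherwise.

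*Proof.* Fix a one-tape Turing machine deciding $F$ in polynomial time. A *table* is a list of rows, each followed by a separator. Every row has an upper and a lower track, and the letters of the first and last rows carry identifying flags.

Let $\mathcal R$ be the set of pairs $(w,c)$ with $c=[\,\circ^i\,(\text{table})\circ^{i'}]$ such that:

- in each row, the upper track is a machine configuration and the lower track is its successor;
- the first upper track is an initial configuration whose input agrees with $w$ at the same positions;
- the last lower track is accepting.

Succession is a local condition, so a finite automaton accepts $\mathcal R$.

Let $\mu(c)$ list the lower tracks of all rows but the last, and let $\nu(c)$ list the upper tracks of all rows but the first, keeping their separators. Because of the flags, both maps act letter by letter. Let $\operatorname{val}$ read a string as an integer in a large base, using only nonzero digits, so that $\operatorname{val}$ is injective. Appending a letter to $c$ changes $\operatorname{val}\mu(c)$ by an affine map. So $\operatorname{val}\mu$ is recognizable, as is $\operatorname{val}\nu$. Put
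$$f(w,c)=\mathbf 1_{\mathcal R}(w,c)\Big(1-\big(\operatorname{val}\mu(c)-\operatorname{val}\nu(c)\big)^2\Big).$$

Property (i) is immediate. If $f>0$, then $(w,c)\in\mathcal R$ and $\mu(c)=\nu(c)$. The rows then form an accepting computation on a subword of $w$, which gives (ii). For (iii), let $c(u)$ be the table of the computation on $u$. ∎

Fix an $N$-dimensional representation $\alpha,A_{(a,c)},\omega$ of $f$. Let $\Omega=\{\pm1\}^{N+1}$, a group under coordinatewise multiplication with identity $\mathbf 1$.

**The sources.** Call the pairs of times $\{k,k+1\}$ and $\{k,k+2\}$ *links*. Give each link an independent uniform label $\theta_{\{k,k'\}}\in\Omega$. Let $b_k$ be independent fair signs, and put
$$\zeta_k=(b_k,e_k,\theta_{\{k,k+1\}},\theta_{\{k,k+2\}}).$$
The letter $x_{1,k}=(\zeta_{k-2},\zeta_{k-1},\zeta_k)$ shows its *sign* $b_k$, its coin $e_k$, and the labels of all four links at $k$. Source 2 emits independent fair signs. The alphabet $\mathcal X$ is the disjoint union of the two source alphabets.

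**Three functions on $\Omega$.** For $z=(z^0,\dots,z^N)$, let $\bar z$ be the mean of its coordinates. Put $\rho=10^{-3}$ and $\beta=(1+\rho^2/(N+1))^{-1/2}<1$. Define
$$g(z)=\beta(1+\rho\bar z),\qquad h(z)=\beta\Big(1-\frac{N+1}{\rho}\bar z\Big),\qquad \psi(z)=(z^0z^1,\dots,z^0z^N).$$
Write $\langle\phi,\phi'\rangle_\sigma=E\,\phi(z)\phi'(z\sigma)$ for uniform $z$. Since $\langle g,g\rangle_\sigma=\beta^2(1+\rho^2\bar\sigma/(N+1))$, there is $\kappa\in(0,1)$ such that
$$\langle g,g\rangle_{\mathbf 1}=1,\qquad \tfrac12\le\langle g,g\rangle_\sigma\le1-\kappa\quad(\sigma\ne\mathbf 1).\tag{2}$$
Orthogonality of monomials also gives, for every $\sigma$,
$$\begin{gathered}Eg=Eh=\beta,\qquad \langle g,h\rangle_{\mathbf 1}=0,\\ E\psi=\langle\psi,g\rangle_\sigma=\langle\psi,h\rangle_\sigma=0,\qquad\langle\psi^{\mathsf T},\psi\rangle_\sigma=\operatorname{diag}\psi(\sigma).\end{gathered}\tag{3}$$

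**The distortion.** A reproduction letter is
$$y=(\hat b,c,c',\hat\theta_{-2},\hat\theta_{-1},\hat\theta_1,\hat\theta_2)\in\{-1,0,1\}\times\mathcal A^2\times\Omega^4 .$$
For a letter $x$ of source 2, put $\Phi(x,y)=\beta^{-4}$. For $x=x_{1,k}$, put $z_i=\theta_{\{k,k+i\}}\hat\theta_i$, write $g_i,h_i,\psi_i$ for the values at $z_i$, and define
$$\begin{aligned}\Phi(x,y)={}&g_{-2}g_{-1}g_1g_2\\&+\lambda\big(g_{-2}g_{-1}\alpha+g_{-2}\psi_{-1}+h_{-1}\psi_{-2}A_{(\square,c')}\big)\,A_{(e_k,c)}\,\big(g_1g_2\,\omega+g_2\psi_1^{\mathsf T}+g_1\psi_2^{\mathsf T}\big).\end{aligned}\tag{4}$$
The constant $\lambda\in(0,1)$ is taken small enough that $\Phi>0$ and $|\ln\Phi|\le0.01$. Lemma 3 imposes one more condition on it. With $b$ the sign of $x$, set
$$d(x,y)=1-\ln\Phi(x,y)-\ln(1+b\hat b/2).\tag{5}$$
This is positive and finite, and $D_*\le1.01-\ln(3/2)<0.9$.

For a fixed trace $w\in\Sigma^n$ and $\mathbf y\in\mathcal Y^n$, define
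$$Z(w,\mathbf y)=E_\theta\prod_{k=1}^n\Phi(x_k,y_k),$$
the average being over independent uniform link labels.

Call $k\in[1,n]$ *active* if $w_k\neq\square$. On a link with two active ends, $\mathbf y$ supplies two values $\hat\theta$. Their product $\sigma$ is the *mismatch* of the link, and the link is *faulty* if $\sigma\ne\mathbf 1$. Let $U(w)$ count the pairs of blanks at distance $1$ or $2$.

**Lemma 3 (Path expansion).** For a sufficiently small fixed $\lambda$, the following hold for all $n$.

(a) If $U(w)=0$ and $w$ has no subword in $F$, then $Z(w,\mathbf y)\le\beta^{-6}$ for every $\mathbf y$.

(b) Suppose no link is faulty and $c'_k=c_{k-1}$ for $k\ge2$. Then $Z(w,\mathbf y)$ depends only on $w$ and $c=(c_1,\dots,c_n)$, and
$$Z(w,c)\ge\beta^{6-2U(w)}\prod_I\big(1+\lambda^{p(I)}f(w_I,c_I)\big).$$
Here $I$ ranges over intervals with active endpoints and no two adjacent blanks, and $p(I)$ is the number of active times in $I$.

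*Proof.* Expand the product using (4). Each resulting scalar term factors over links.

Let $Z_0$ be the contribution of choosing $g_{-2}g_{-1}g_1g_2$ at every active time. A link with exactly one active end contributes $\beta$. Each blank has four links and contributes $\beta^{-4}$, and at most six links leave $[1,n]$. Therefore
$$Z_0=\beta^{\,i-2U(w)}\prod_{\text{faulty links}}\langle g,g\rangle_\sigma\qquad\text{for some }|i|\le6.\tag{6}$$

By (3), a term vanishes unless every link carries $\psi$ at both ends or at neither. A time choosing the $\lambda$-part of (4) puts $\psi$ on at most one link to its left and at most one to its right. In a surviving term, these times therefore form vertex-disjoint *paths* $\gamma=(k_1<\dots<k_p)$ of active times, with $p\ge1$ and steps of length $1$ or $2$.

Summing over the matrix indices gives
$$Z=Z_0\sum_{\text{disjoint families of paths}}\ \prod_\gamma W(\gamma),\qquad W(\gamma)=\lambda^p\,\alpha A_{k_1}M_2A_{k_2}\cdots M_pA_{k_p}\omega,\tag{7}$$
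where $A_k=A_{(w_k,c_k)}$ and the empty family contributes $1$. The matrix $M$ of a step into $k$ along a link of mismatch $\sigma$ is
$$\frac{\operatorname{diag}\psi(\sigma)}{\langle g,g\rangle_\sigma}\quad(\text{length }1),\qquad \chi_k\,\frac{\operatorname{diag}\psi(\sigma)}{\langle g,g\rangle_\sigma}\,A_{(\square,c'_k)}\quad(\text{length }2).$$

The scalar $\chi_k$ accounts for $h$ replacing $g$ on the link $\{k-1,k\}$. If $k-1$ is blank, $\chi_k=Eh/Eg=1$. Otherwise $k-1$ must put $g$ on that link, whatever the other paths are. Then $\chi_k=\langle g,h\rangle_{\sigma'}/\langle g,g\rangle_{\sigma'}$, where $\sigma'$ is the mismatch of that link.

There is a constant $\Gamma$, independent of $\lambda$, with $|W(\gamma)|\le(\Gamma\lambda)^p$. At most $p2^p$ paths with $p$ vertices have a *span* $[k_1,k_p]$ containing a given link. We require
$$\sum_{p\ge1}p(2\Gamma\lambda)^p\le\kappa.\tag{8}$$
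In particular $|W(\gamma)|\le1$.

Call a path *clean* if its span $I$ contains no faulty link. A clean path that skips an active time has weight zero, because $\langle g,h\rangle_{\mathbf 1}=0$. Any other clean path has
$$W(\gamma)=\lambda^pf(w_I,\tilde c_I),$$
where $\tilde c_k=c_k$ at active times and $\tilde c_k=c'_{k+1}$ at blanks. By Lemma 2(i), distinct clean paths of nonzero weight have disjoint spans.

In case (b) all paths are clean, so the sum in (7) equals the stated product. Its factors are nonnegative, and (6) finishes the proof of (b).

In case (a), Lemma 2(ii) puts every clean weight in $[-1,0]$. Fix the paths of a family that are not clean, and sum over the clean ones. The result is a product of factors $1+W(\gamma)\in[0,1]$. If there are $n_f$ faulty links, (8) now gives
$$Z/Z_0\le\prod_{\gamma\text{ not clean}}(1+|W(\gamma)|)\le e^{\kappa n_f}.$$
By (2) and (6), $Z\le\beta^{-6}\big((1-\kappa)e^\kappa\big)^{n_f}\le\beta^{-6}$. ∎

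The sources and the distortion measure are now fixed.

### C. Achievability for the coder

The next lemma takes the place of type covering.

**Lemma 4 (Covering).** Fix $R\in[0.04,0.11]$. For each $n$, let $\mathcal Q$ be a nonempty list of annotations in $\mathcal A^n$, of size bounded independently of $n$. For large $n$ there is a codebook $B$ with $\ln|B|\le nR+O(\ln n)$ such that every possible output $\mathbf x$, with trace $w$, satisfies
$$n\,d_n(\mathbf x;B)\le n(1-R)-\max_{c\in\mathcal Q}\ln Z(w,c)+1 .$$

*Proof.* Fix $c\in\mathcal Q$ and draw a random codeword as follows.

- Use the annotation $c$, with $c'_k=c_{k-1}$ and $c'_1=\circ$.
- Draw one uniform $\hat\theta$ for each link, and use it at both ends.
- Independently, choose a uniform length in $\{0,\dots,n\}$. Let $\hat b_k$ be fair signs up to that length and $0$ afterwards.

Fix $\mathbf x$, and write $Z=Z(w,c)$ and $\Lambda=\sum_k\ln\Phi(x_k,y_k)$. The products $\theta\hat\theta$ are independent and uniform over the links, so $Ee^\Lambda=Z$. Also $|\Lambda|\le n/100$. Hence, for large $n$, some integer $t$ satisfies
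$$\Pr(\lfloor\Lambda\rfloor=t)\ge e^{-t'-1}/n,\qquad\text{where }t'=t-\ln Z,\quad |t'|\le n/50+1 .$$

Put $I_0=\frac34\ln\frac32+\frac14\ln\frac12=0.1308\ldots$ For large $n$ there is a multiple $i\in[0,n]$ of $4$ with
$$nR-t'-1\le iI_0\le nR-t'.$$
The chosen length equals $i$, and exactly $i/4$ of the signs disagree with those of $\mathbf x$, with probability
$$\frac1{n+1}\binom{i}{i/4}2^{-i}\ge\frac{e^{-iI_0}}{(n+1)^2}.$$

Both events occur with probability at least $e^{-nR-1}/(n+1)^3$. When they do, (5) gives
$$n\,d_n(\mathbf x,\mathbf y)=n-\Lambda-iI_0\le n(1-R)-\ln Z+1 .$$
A union bound over $\mathcal X^n$ shows that $\lceil n^5e^{nR}\rceil$ independent codewords serve every possible $\mathbf x$ with positive probability. Take the union of such codebooks over $c\in\mathcal Q$. ∎

**Lemma 5 (Converse for the switcher).** There are numbers $\delta_L=L^{-1+o(1)}$ such that, for all large $L$ and all $D\in[0.9,0.95]$,
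$$R_\infty(D)\le1-D,\qquad R_L(D)\le1-D-\delta_L .$$

*Proof.* The annotation $\circ^n$ has $Z\ge\beta^6$ for every trace. Lemma 4, with $R$ slightly above $1-D$, gives the first inequality.

For the second, let $j$ be the least level with $2^{K_j}\ge4L$, and take $\ell$ and $T$ from Lemma 1. Let $r-4$ be the greatest length of a certificate $c(u)$ with $u\in F$ and $|u|=\ell$. Both $\ell$ and $r$ are bounded by polynomials in $j$.

Let $\mathcal Q$ list the annotations of period $r$ in which one period consists of:

1. two letters, one $[$ and one $\circ$, in either order;
2. such a certificate $c(u)$, padded on the right with $\circ$ to length $r-4$;
3. two letters, one $]$ and one $\circ$, in either order.

Allow all $r$ offsets, so that $|\mathcal Q|\le4r3^\ell$. For these annotations, every value of $f$ in Lemma 3(b) is $0$ or $1$, by Lemma 2(i) and (iii).

Consider an illegal window $u$ starting at time $k$. Call it *good* if $[k-2,k+r-3]$ lies in $[1,n]$ and contains no two adjacent blanks. All but at most $r(U(w)+1)$ illegal windows are good. For a good window, some member of $\mathcal Q$ starts $c(u)$ at time $k$ and puts both brackets at active times. That interval contributes a factor at least $1+\lambda^r$.

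Put $\varepsilon=\ln(1+\lambda^r)/(4r3^\ell)$. Averaging $\ln Z$ over $\mathcal Q$ gives
$$\max_{c\in\mathcal Q}\ln Z(w,c)\ge(2U(w)-6)\ln\frac1\beta+\varepsilon\big(V_j(w)-rU(w)-r\big).$$
For large $j$ we have $\varepsilon r\le2\ln(1/\beta)$. The right side is then at least $\varepsilon V_j(w)-8\ln(1/\beta)\ge\varepsilon V_j(w)-1$.

Set $\delta_L=\varepsilon/(16T)$, and apply Lemma 4 with $R=1-D-\delta_L$. By Lemma 1(b), every strategy of lookahead $L$ has
$$E\,d_n(\mathbf x;B)\le D+\delta_L-\frac{\varepsilon}{8T}+O(1/n)\le D$$
for large $n$. Thus $R_L(D)\le1-D-\delta_L$.

Finally, $\ln(1/\varepsilon)=O(r+\ell)$ is polynomial in $j$, and so is $o(K_j)$ by (1). Therefore $\ln(1/\delta_L)=(1+o(1))K_j\ln2$. Since $2^{K_{j-1}}<4L\le2^{K_j}$ and $K_j/K_{j-1}\to1$, this equals $(1+o(1))\ln L$. ∎

### D. Achievability for the switcher

**Lemma 6 (Full lookahead).** $R_\infty(D)\ge1-D$.

*Proof.* Use the strategy of Lemma 1(a), and condition on the coins. The trace is then fixed and satisfies the hypotheses of Lemma 3(a). The signs and link labels remain independent and uniform. Each factor $1+b\hat b/2$ has mean $1$, so every $\mathbf y\in\mathcal Y^n$ satisfies
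$$E\big[e^{-nd_n(\mathbf x,\mathbf y)}\mid\text{coins}\big]=e^{-n}Z(w,\mathbf y)\le e^{-n}\beta^{-6}.$$
If $B$ has expected distortion at most $D$, Jensen's inequality gives
$$e^{-nD}\le E\,e^{-nd_n(\mathbf x;B)}\le|B|\,e^{-n}\beta^{-6}.$$
Hence $\ln|B|\ge n(1-D)-O(1)$. ∎

Lemmas 5 and 6 give $R_\infty(D)=1-D$ and $\Delta_L(D)\ge\delta_L=L^{-1+o(1)}$ on $[0.9,0.95]$. Source 1 is an irreducible aperiodic Markov chain, so Theorem 1 follows once Theorem 2 is proved.

### E. The general upper bound

We use the type covering lemma [1], [13]. Given finite alphabets, a distortion measure, a level $D'$ and $\epsilon>0$, it states that for all large $t$ and every type $p$ of length $t$ with $R_p(D')<\infty$, the sequences of type $p$ can be covered within distortion $D'$ by $e^{t(R_p(D')+\epsilon)}$ codewords.

*Proof of Theorem 2.* Let $\mathcal C_L$ be the compact set of output distributions on $\mathcal X^L$ that arise from randomized switching rules applied to $(S_1,\dots,S_L)$. Put $\widetilde R=\sup_{p\in\mathcal C_L}R_p(D)$. We show that
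$$R_\infty(D)\le\frac{\widetilde R}{L},\qquad R_L(D)\ge\frac{\widetilde R-I(S_1;S_2)}{L}.$$

*The coder.* Fix $\epsilon>0$. Every $p\in\mathcal C_L$ has minimum achievable distortion at most $D_*<D$. Mix an optimal test channel for $p$ with a little of the minimum-distortion channel. This gives distortion strictly below $D$ and information strictly below $\widetilde R+\epsilon$, and both inequalities persist near $p$. By compactness there is $\delta>0$ such that $R_p(D-\delta)\le\widetilde R+\epsilon$ whenever $p$ is within total variation $\delta$ of $\mathcal C_L$.

Cut time into blocks of length $L$. By the ergodic theorem, the type of the source blocks is within $\delta$ of their true law with probability tending to $1$. Whatever the switcher does, the empirical conditional law of the output block given the source block is a switching rule. So on this event the type of the output blocks is within $\delta$ of $\mathcal C_L$.

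Cover all these types, of which there are polynomially many, within distortion $D-\delta$. The exceptional event and the final partial block add $o(1)$ to the distortion. Letting $\epsilon\to0$ proves the first inequality.

*The switcher.* Fix $p\in\mathcal C_L$ and let $n=tL$. Apply the rule for $p$ to each block with fresh randomness, which needs only lookahead $L$. Let $X_1,\dots,X_t$ be the output blocks. By the Markov property and data processing,
$$I(X_i;X_1,\dots,X_{i-1})\le I(S_1;S_2).$$
Let $Y_1,\dots,Y_t$ be the blocks of the nearest codeword in a codebook $B$ of expected distortion at most $D$. Then
$$\begin{aligned}\ln|B|&\ge H(X_1,\dots,X_t)-\sum_iH(X_i\mid Y_i)\\&=\sum_i\big[I(X_i;Y_i)-I(X_i;X_1,\dots,X_{i-1})\big]\\&\ge t\big(R_p(D)-I(S_1;S_2)\big),\end{aligned}$$
where the last step uses the convexity and monotonicity of $R_p$. Taking the supremum over $p$ proves the second inequality. ∎

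## VII. Conclusion

For memoryless sources, a cheating switcher gains nothing by looking beyond the present. For irreducible aperiodic Markov sources, looking beyond $L$ steps is worth at most $O(1/L)$. One fixed system, whose only memory is a sliding window of length three, attains this up to a factor $L^{o(1)}$. So no bound $O(L^{-1-\epsilon})$ holds for all such systems, even with the constant and $\epsilon>0$ allowed to depend on the system.

The construction uses large alphabets, a distortion measure built for the purpose, and a Markov chain with some zero transition probabilities. It does not determine the worst rate of convergence for Hamming distortion, or for chains with strictly positive transitions. We also do not know whether a fixed system can have a gap of exact order $1/L$.
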